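\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{On the Number of Exact Function Values Needed to Stop Stochastic Mirror Descent without Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stopping Stochastic Mirror Descent without Error}
\institute{}
\maketitle

\begin{abstract}
This paper studies stopping rules for non-smooth convex problems with functional constraints, when function values are exact and subgradients are stochastic. We ask how many values a method needs if, for every random seed, its output must be an $\eps$-solution. The functions are convex on $\R^n$, the feasible set lies in a Euclidean ball of radius $R$, and the stochastic subgradients are unbiased and bounded by a given $M$. We modify stochastic mirror descent so that it never errs and evaluates the functions at $O(n\log\min\{n,MR/\eps\})$ points in expectation. It uses polynomially many stochastic subgradients, and its correctness depends on convexity alone. For $n$ and $MR/\eps$ above an absolute constant we prove a matching lower bound, valid for any number of stochastic subgradients. In particular, $O(n\log n)$ values of a convex function of $n$ variables always suffice to prove that a suitable point minimizes it over a convex compact set to any prescribed accuracy. This order cannot be improved. Deterministic methods are known to need nearly $n^2$ values to find such a point from values alone.
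\end{abstract}

\section{Introduction}
Stochastic first-order methods are a standard tool for large non-smooth convex problems \cite{NJLS,NY}. Functional constraints can be handled by Polyak's switching scheme \cite{Polyak}, which follows a subgradient of the objective at nearly feasible points and a subgradient of the constraint elsewhere. Bayandina et al.\ \cite{Bayandina} proposed a stochastic version with an adaptive stopping rule, and Alkousa \cite{Alkousa} modified it to use any one violated constraint. In both papers function values are exact and only subgradients are random. The stated guarantee is asymmetric: the constraints hold up to $\eps$ with certainty, while the objective is controlled only in expectation.

Stopping rules for stochastic methods are usually statistical, see \cite{AJ,ALBJ,LNS,Patel}. They allow a positive probability of error and rely on assumptions about the noise. Such assumptions are hard to check, because rare large subgradients may never be observed \cite{CH}.

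A rule that never errs must rest on the exact values, and two such rules are classical. Put $K=MR/\eps$. The first forms an accuracy certificate \cite{NOR}, which needs at most $\min\{n+1,O(K^2)\}$ exact subgradients, and recovers each of them by finite differences. This costs of order $n\min\{n,K^2\}$ values. The second runs a deterministic derivative-free method. For $K$ of order $\sqrt n$, Protasov's method \cite{Protasov} uses $O(n^2\log^2n)$ values, and Kerger \cite{Kerger} recently proved that every deterministic value-only method needs $\Omega(n^2/\log n)$. We know of no better bound for merely verifying optimality from values.

This paper shows that the number of exact evaluations needed for stopping without error is
\begin{equation}\label{main}
\Theta\big(n\log\min\{n,K\}\big),
\end{equation}
in the Euclidean setting of Section~\ref{basics} and for $n,K$ above an absolute constant. The upper bound arranges the subgradients of a certificate in a binary tree, so that they share most of their finite-difference points. The tree is built from polynomially many stochastic subgradients and $O(n)$ exact evaluations. The lower bound holds for an explicit piecewise linear function and an arbitrary set of evaluation points.

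The tree was suggested by Dobbins' theorem \cite{Dobbins}, a special case of which says that every point of a $2d$-dimensional polytope is the midpoint of two points in its $d$-dimensional faces. We prove a quantitative and algorithmic counterpart for general convex functions. Differentiating at nested scales goes back to Nesterov \cite{Nesterov}. Finite differences at a randomly perturbed point are used in \cite{LSV}, and the sparsification of a convex combination is a greedy form of Maurey's argument \cite{Maurey}.

The paper is arranged as follows. Section~\ref{basics} states the problem and two standard facts. Section~\ref{standard} examines the adaptive stopping rule and gives the test that replaces it. Section~\ref{modification} presents and analyzes the modified algorithm. Section~\ref{lower} proves the lower bound.

\section{Problem Statement and Mirror Descent Basics}\label{basics}
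We use the Euclidean norm $\|\cdot\|$ on $\R^n$, $n\ge2$. Let $Q$ be a convex compact set contained in the ball of radius $R$ about the origin, and assume that projections onto $Q$ can be computed. Let $f,g_1,\dots,g_m:\R^n\to\R$ be convex and $g=\max_jg_j$. We consider the problem
\begin{equation}\label{problem}
f(x)\to\min_{x\in Q,\ g(x)\le0},
\end{equation}
which is assumed feasible, with a solution $x_*$. A point $\hat x\in Q$ is an \emph{$\eps$-solution} if $f(\hat x)-f(x_*)\le\eps$ and $g(\hat x)\le\eps$.

Two oracles are available at every $x\in\R^n$. An \emph{exact evaluation} returns $f(x),g_1(x),\dots,g_m(x)$. A \emph{stochastic subgradient} of a chosen $\varphi\in\{f,g_1,\dots,g_m\}$ is a vector $\nabla\varphi(x,\xi)$, with $\xi$ drawn independently at each call, such that
\begin{equation}\label{noise}
\E\,\nabla\varphi(x,\xi)\in\partial\varphi(x),\qquad\|\nabla\varphi(x,\xi)\|\le M\quad\text{a.s.}
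\end{equation}
In particular, all the functions are $M$-Lipschitz. We assume $K=MR/\eps\ge2$ and work in real arithmetic.

A method is \emph{sure} if, on every problem satisfying \eqref{noise} and for every value of its own random seed, it stops at a point that is not an $\eps$-solution with probability zero.

The first lemma is the usual mirror descent estimate combined with the Azuma--Hoeffding inequality, see \cite{NJLS}.

\begin{lemma}\label{smd}
Let $X$ be a closed convex set of diameter at most $D$. Let $x^1\in X$ and let $x^{t+1}$ be the projection of $x^t-\frac{D}{\Gamma\sqrt T}a^t$ onto $X$, where $\|a^t\|\le\Gamma$ and $a^t$ has conditional mean $\bar a^t$ given the past. For every fixed $x\in X$, with probability at least $1-\kappa$,
$$
\frac1T\sum_{t=1}^T\la\bar a^t,x^t-x\ra\le\frac{\Gamma D}{\sqrt T}\Big(1+\sqrt{2\ln(1/\kappa)}\Big).
$$
\end{lemma}

\begin{lemma}\label{rough}
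Let $M\le1$, and suppose that an exact evaluation has been made at $x$. For any $x'$ and $\delta,\kappa\in(0,1)$, one can estimate all $m+1$ values at $x'$ to within $\delta\|x'-x\|$, with probability at least $1-\kappa$, from $O(m\delta^{-2}\ln(2m/\kappa))$ stochastic subgradients.
\end{lemma}
\begin{proof}
For $\tau$ uniform on $[0,1]$, the variable $\la\nabla\varphi(x+\tau(x'-x),\xi),x'-x\ra$ has mean $\varphi(x')-\varphi(x)$ and absolute value at most $\|x'-x\|$. Apply Hoeffding's inequality. \qed
\end{proof}

The error in Lemma~\ref{rough} shrinks with the distance. One exact evaluation therefore lets us work in an arbitrarily small ball, at a cost independent of its radius.

\section{The Adaptive Stopping Rule and a Test by Exact Values}\label{standard}
The algorithms stated in \cite{Alkousa} stop at the first $N$ with
\begin{equation}\label{old}
N\ge\frac{2\Theta_0}{\eps}\Big(\sum_{t=0}^{N-1}M_t^2\Big)^{1/2}.
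\end{equation}
Here $M_t$ is the norm of the stochastic subgradient at step $t$, and $\Theta_0^2$ bounds the Bregman divergence on $Q$. The output is the average of the iterates with $g\le\eps$. This rule uses no values of $f$, and it can stop too early.

\begin{example}
Let $Q=[-1,1]$, $f(x)=x$, $g\equiv-1$, $x^0=0$ and $\Theta_0=\sqrt2$. Let the stochastic gradient be $\eps/3$ or $2-\eps/3$ with equal probabilities. With probability $1/2$, condition \eqref{old} holds at $N=1$ and the output is $x^0$, whose error is $1$. So for $\eps<1/2$ even the bound in expectation in \cite[Theorem~2]{Alkousa} fails. The number of productive steps depends on the noise, and the noise terms need not have mean zero after division by it.
\end{example}

Our rule is based on the following finite-difference test. The pairs of points in it need not be centered exactly at $y$, so different points $y$ can share them.

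\begin{lemma}\label{stencil}
Let $F:\R^n\to\R$ be convex and let $w_1,\dots,w_n$ be an orthonormal basis. Suppose that $y,p,c_j\in\R^n$ and $s_j,\bar\eta>0$ satisfy, for all $j$ and both signs,
\begin{equation}\label{test}
\|c_j-y\|\le9\bar\eta s_j,\qquad F(c_j\pm s_jw_j)\le F(y)+s_j\big(\pm\la p,w_j\ra+13\bar\eta\big).
\end{equation}
Then every $q\in\partial F(y)$ satisfies $\|q-p\|\le\sqrt n\,\bar\eta\,(13+9\|q\|)$.
\end{lemma}
\begin{proof}
We have $F(c_j\pm s_jw_j)\ge F(y)\pm s_j\la q,w_j\ra-9\bar\eta s_j\|q\|$. Hence $|\la q-p,w_j\ra|\le\bar\eta(13+9\|q\|)$ for every $j$. \qed
\end{proof}

\section{The Modification of the Stochastic Mirror Descent Algorithm}\label{modification}
The algorithm makes independent attempts. Each uses a guess $L\ge\eps/R$ for $M$. Dividing the variables by $R$, and the functions and $\eps$ by $LR$, we may assume
$$
R=L=1,\qquad0<\eps\le1.
$$
All operations below are defined for arbitrary answers of the subgradient oracle. Statements about probabilities assume \eqref{noise} with $M\le1$.

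\subsection{The Candidate Point}\label{candidate}
We make an exact evaluation at the origin and run the iteration of Lemma~\ref{smd} on $Q$. At each step we estimate the constraints to within $\eps/8$ by Lemma~\ref{rough}. If all estimates are at most $7\eps/8$, the step is productive and uses a stochastic subgradient of $f$. Otherwise, as in \cite{Alkousa}, it uses any one $g_j$ whose estimate is larger. Let $\hat x$ be the average of the productive iterates. We make an exact evaluation at $\hat x$ and define the convex function
\begin{equation}\label{F}
F(x)=\tfrac12\max\{f(x)-f(\hat x)+\eps,\ g(x)\}+\tfrac12\operatorname{dist}(x,Q).
\end{equation}
If $F>0$ on $Q$, then taking $x=x_*$ gives $f(\hat x)-f(x_*)<\eps$. So it is enough to prove that $F$ is positive on $Q$.

Let $x'$ minimize $f$ on $\{x\in Q:g(x)\le\eps/2\}$. After $O(\eps^{-2})$ steps, with probability at least $0.99$, all estimates are accurate and the average in Lemma~\ref{smd} for $x=x'$ is at most $\eps/4$. Each non-productive step contributes more than $3\eps/4-\eps/2=\eps/4$ to the sum. Hence there are productive steps, and $f(\hat x)\le f(x')+\eps/4$ by convexity. The maximum in \eqref{F} is then at least $\eps/2$ on $Q$. This maximum is $1$-Lipschitz, so $F$ is $1$-Lipschitz and
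\begin{equation}\label{margin}
g(\hat x)\le\eps,\qquad\min_{\R^n}F=\min_QF\ge\eps/4.
\end{equation}

\begin{remark}\label{inner}
We shall solve auxiliary problems involving $e\mapsto F(x+re)/r$ for $\|e\|\le10$, after an exact evaluation at $x$. Lemma~\ref{rough} estimates all $m+1$ terms of the maximum in \eqref{F} to within $r\delta$. The term with the largest estimate then gives a bounded random vector whose mean is a $\delta$-subgradient of this function. By Lemma~\ref{smd}, the auxiliary problems below can be solved, and their optimal values estimated, to accuracy $\delta$ with probability $1-\kappa$. The number of stochastic subgradients is polynomial in $m$, $1/\delta$ and $\ln(1/\kappa)$, and does not depend on $r$.
\end{remark}

\subsection{Halving the Dimension}
Let $x,p\in\R^n$, let $E$ be a linear subspace, and let $r>0$. We call $(x,E,r,p)$ an \emph{$\eta$-cell} if
\begin{equation}\label{cell}
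F(x+e)\ge F(x)+\la p,e\ra-\eta(r+\|e\|)\qquad\forall\,e\in E.
\end{equation}
Thus $p$ is an approximate subgradient along $E$. We shall write it approximately as a convex combination of the slopes of two new cells. Near each of them, $F$ is almost affine in at least half of the directions of $E$.

For a convex function $\psi$ on $E$ that is bounded below, and $\lambda\in[0,1]$, denote
\begin{equation}\label{Psi}
\Psi_\lambda(z)=\inf\{\lambda\psi(a)+(1-\lambda)\psi(b):\ a,b\in E,\ a-b=z\}.
\end{equation}

\begin{lemma}\label{continuity}
Let $\psi$ be $3$-Lipschitz, let $d=\dim E\ge1$, and let $z$ be a centered Gaussian vector in $E$ with covariance $\rho^2I$. Put $q_i=\nabla\Psi_{i/N}(z)$ for $i=0,\dots,N$. Then, for every unit $e\in E$ and $t>0$,
\begin{gather}
\E\big[\Psi_\lambda(z+te)+\Psi_\lambda(z-te)-2\Psi_\lambda(z)\big]\le3t^2/\rho,\label{flat}\\
\E\sum_{i=0}^{N-1}\|q_{i+1}-q_i\|^2\le14d^2/N.\label{close}
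\end{gather}
\end{lemma}
\begin{proof}
The function $\Psi_\lambda(z)$ is convex and $3$-Lipschitz in $z$, so the gradients exist almost surely. The second derivative of $\tau\mapsto\E\Psi_\lambda(z+\tau e)$ equals $\rho^{-2}\E[\la\nabla\Psi_\lambda(z+\tau e),e\ra\la z,e\ra]\le3/\rho$. This gives \eqref{flat}.

Put $D_i=\Psi_{(i+1)/N}-\Psi_{i/N}$. Since $|\psi(a)-\psi(b)|\le3\|z\|$ in \eqref{Psi}, we have $|D_i(z)|\le3\|z\|/N$. Since $\Psi_\lambda$ is concave in $\lambda$, we have $D_{i-1}\ge D_i$. The functions $\Psi_0$ and $\Psi_1$ are constant. Suppose first that all $\Psi_{i/N}$ are smooth with bounded derivatives, and let $\Delta$ be the Laplacian. Summation by parts gives
$$
\sum_{i=0}^{N-1}D_i\,\Delta D_i=\sum_{i=1}^{N-1}(D_{i-1}-D_i)\,\Delta\Psi_{i/N}\ge0.
$$
Hence $\sum_i\|\nabla D_i\|^2\le\frac12\Delta\sum_iD_i^2$. Integrating by parts against the Gaussian density, we get
$$
\E\sum_i\|\nabla D_i(z)\|^2\le\frac12\,\E\Big[\Big(\frac{\|z\|^2}{\rho^4}-\frac d{\rho^2}\Big)\sum_iD_i(z)^2\Big]\le\frac{9\,\E\|z\|^4}{2N\rho^4}=\frac{9d(d+2)}{2N}.
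$$
In general, convolve all $\Psi_{i/N}$ with one smooth probability density supported in a ball of radius $u$. This preserves the properties used, except that the bound on $|D_i|$ becomes $3(\|z\|+u)/N$. Let $u\to0$ and apply bounded convergence. \qed
\end{proof}

\begin{lemma}\label{halving}
Let $\eta,\kappa\in(0,0.1]$. There is a procedure that takes $(x,E,r,p)$ with $d=\dim E\ge1$ and uses one exact evaluation, at $x$, and $\operatorname{poly}(m,d,1/\eta,1/\kappa)$ stochastic subgradients. It either aborts or returns a number $s\in(0,r]$ and one or two tuples $(x',E',r',p')$, with nonnegative weights summing to one. The returned tuples always satisfy
\begin{equation}\label{geometry}
\|x'-x\|\le8r,\quad E'\subset E,\quad\dim E'\le d/2,\quad r'=\eta s,\quad p'-p\in E.
\end{equation}
If the input is an $\eta$-cell, then with probability at least $1-4\kappa$ the procedure does not abort and
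\begin{enumerate}
\item[(a)] each returned tuple is a $3\eta$-cell;
\item[(b)] $F(x'+sw)\le F(x')+s\la p',w\ra+4\eta s$ for every unit $w\in E$ orthogonal to $E'$;
\item[(c)] the weighted mean of the vectors $p'$ is within $4\eta$ of $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: auxiliary problems.} For $e\in E$ let
$$
\psi(e)=\frac{F(x+re)-F(x)}r-\la p,e\ra+2\eta\|e\|.
$$
Then $\psi(0)=0$, and $\psi(e)\ge\eta(\|e\|-1)$ by \eqref{cell}. Letting $\|e\|\to\infty$ in \eqref{cell} shows that the projection of $p$ onto $E$ has norm at most $1+\eta$. So $\psi$ is $3$-Lipschitz. The infimum in \eqref{Psi} is attained. For $\|z\|\le\eta$ it is at most $3\eta$, so an optimal pair has $\psi(b)\le6\eta$ and therefore $\|b\|\le7$.

Set
$$
N=\Big\lceil\frac{14d^2}{\kappa\eta^2}\Big\rceil,\quad\rho=\frac{\kappa\eta}{2d},\quad\nu=\frac{\eta^2}{8Nd^2},\quad t=\frac{\kappa\rho\nu}{3Nd},\quad\delta=\nu t,\quad\sigma=\frac t{4d^2},
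$$
and $s=\sigma r$. Note that $2N\delta=\eta^2\sigma$. Let $e_1,\dots,e_d$ be an orthonormal basis of $E$ and $e_0=0$. Draw $z$ as in Lemma~\ref{continuity}, and abort if $\|z\|>\eta/2$. By Markov's inequality, applied to $\|z\|$, to \eqref{close} and to the sum of the second differences in \eqref{flat}, with probability at least $1-3\kappa$ we do not abort and, for all $i,j$,
\begin{equation}\label{good}
\|q_{i+1}-q_i\|\le\eta,\qquad0\le\Psi_{i/N}(z+te_j)-\Psi_{i/N}(z)-t\la q_i,e_j\ra\le\delta.
\end{equation}

For each $\lambda=i/N$ with $0<i<N$, and each $j=0,\dots,d$, we solve problem \eqref{Psi} at $z+te_j$ over $\|b\|\le7$. By Remark~\ref{inner}, with total failure probability at most $\kappa$, we obtain $\delta$-optimal pairs $(a_j,b_j)$ and the optimal values to within $\delta$. Forward differences of these values give vectors $\hat q_i\in E$ with
\begin{equation}\label{qhat}
\|\hat q_i-q_i\|\le3\nu\sqrt d\le\eta/N.
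\end{equation}
We put $\hat q_0=\hat q_N=0$, which are the exact values.

\emph{Step 2: the output.} Fix $0<i<N$. Define linear maps $A,B:E\to E$ by $Ae_j=a_j-a_0$ and $Be_j=b_j-b_0$. Then $A-B=tI$. Let $E_i^A$ be the span of the left singular vectors of $A$ with singular values below $t/2$, and define $E_i^B$ in the same way. No unit vector $v$ has both $\|Av\|<t/2$ and $\|Bv\|<t/2$. The corresponding right singular subspaces thus meet only at zero, and
$$
\dim E_i^A+\dim E_i^B\le d.
$$
Let $\bar a_i$ and $\bar b_i$ be the averages of $a_0,\dots,a_d$ and of $b_0,\dots,b_d$. Both have norm at most $8$.

Now let $i<N$ be the largest index such that $i=0$ or $\dim E_i^A\le d/2$. Then $i+1=N$ or $\dim E_{i+1}^B\le d/2$. With $\lambda=i/N$ and $\mu=1-(i+1)/N$, we return
$$
\big(x+r\bar a_i,\ E_i^A,\ \eta s,\ p+\hat q_i/\lambda\big),\qquad\big(x+r\bar b_{i+1},\ E_{i+1}^B,\ \eta s,\ p-\hat q_{i+1}/\mu\big),
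$$
with weights proportional to $\lambda$ and $\mu$. A tuple of weight zero is omitted. Property \eqref{geometry} holds by construction. The weighted mean of the slopes differs from $p$ by $(\hat q_i-\hat q_{i+1})/(1-1/N)$. So (c) follows from \eqref{good} and \eqref{qhat}.

\emph{Step 3: proof of (a) and (b).} We treat the first tuple; the second is symmetric. Let $(a^*,b^*)$ be optimal in \eqref{Psi} at $z$, and put
\begin{align*}
\alpha(a)&=\lambda\big(\psi(a)-\psi(a^*)\big)-\la q_i,a-a^*\ra,\\
\beta(b)&=(1-\lambda)\big(\psi(b)-\psi(b^*)\big)+\la q_i,b-b^*\ra.
\end{align*}
Since $q_i\in\partial\Psi_\lambda(z)$, for all $a,b\in E$ we have
$$
\alpha(a)+\beta(b)=\lambda\psi(a)+(1-\lambda)\psi(b)-\Psi_\lambda(z)-\la q_i,a-b-z\ra\ge0.
$$
Taking $b=b^*$ or $a=a^*$ shows that $\alpha,\beta\ge0$. By \eqref{good} and $\delta$-optimality, $\alpha(a_j)+\beta(b_j)\le2\delta$. Therefore $0\le\alpha\le2\delta$ on $\Sigma=\operatorname{conv}\{a_0,\dots,a_d\}$.

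By the definition of $\psi$, by \eqref{qhat} and by $\lambda\ge1/N$, for all $e\in E$,
\begin{equation}\label{compare}
\Big|\frac{F(x'+re)-F(x')}r-\la p',e\ra-\frac{\alpha(\bar a_i+e)-\alpha(\bar a_i)}\lambda\Big|\le3\eta\|e\|.
\end{equation}
The last fraction is at least $-2N\delta=-\eta^2\sigma$, and $r\eta^2\sigma=\eta r'$. This proves (a).

A unit $w\in E$ orthogonal to $E_i^A$ satisfies $\sigma w=Av$ for some $v$ with $\|v\|\le2\sigma/t=1/(2d^2)$. The coordinates of $v$ have total absolute value at most $1/(2d)\le1/(d+1)$, so $\bar a_i+\sigma w\in\Sigma$. For $e=\sigma w$ the last fraction in \eqref{compare} is thus at most $\eta^2\sigma$. This proves (b). \qed
\end{proof}

\subsection{The Algorithm and Its Complexity}
Denote
$$
\bar\eta=\frac{\eps}{2000\sqrt n},\quad\eta_l=\frac{3^l\bar\eta}{n^2},\quad r_0=\frac\eps{1000},\quad k=\Big\lceil\frac{10^4}{\eps^2}\Big\rceil,\quad\kappa=\frac1{100n}.
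$$
Repeated use of Lemma~\ref{halving} produces a tree with nodes $u=(x_u,E_u,r_u,p_u)$. For a node $u$ with parent $v$, let $s_u$ be the number $s$ returned with $u$. We fix an orthonormal basis of the orthogonal complement of $E_u$ in $E_v$. The points $x_u\pm s_uw$, with $w$ in this basis, are the \emph{test points} of $u$.

\begin{algorithm}[t]
\caption{Stochastic Mirror Descent with a Sure Stopping Rule (one attempt).}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $Q$, $R$, $\eps$ and a guess $L$, rescaled so that $R=L=1$.
\STATE Compute $\hat x$ and define $F$ as in Section~\ref{candidate}. Fail if no step is productive.
\STATE Compute $x_0\in Q$ minimizing $F$ to accuracy $\eta_0r_0$ with probability $0.99$ (Remark~\ref{inner}).
\STATE Take $(x_0,\R^n,r_0,0)$ as the root. Apply Lemma~\ref{halving}, with $\eta=\eta_l$, to each node $u$ of depth $l$ with $E_u\ne\{0\}$. Fail if a call aborts.
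\STATE For each leaf $u$, let $\mu_u$ be the product of the weights on its path. Put $c=\sum_u\mu_up_u$.
\IF{$k<2n$}
\STATE For $i=1,\dots,k$, choose a leaf $u_i$ minimizing $\la\sum_{j<i}(p_{u_j}-c),\,p_{u_i}-c\ra$.
\STATE Replace each $\mu_u$ by the fraction of indices $i$ with $u_i=u$.
\ENDIF
\STATE For each leaf with $\mu_u>0$, evaluate $F$ at $x_u$ and at all test points on its path.
\STATE Check that $g(\hat x)\le\eps$ and $\|\sum_u\mu_up_u\|\le\eps/20$.
\STATE For each leaf with $\mu_u>0$, check that $\|p_u\|\le2$, that $F(x_u)\ge\eps/4$, and that the test points on its path satisfy \eqref{test} with $y=x_u$, $p=p_u$.
\ENSURE $\hat x$, if all checks pass. Otherwise the attempt fails.
\end{algorithmic}
\end{algorithm}

A node of depth $l$ has dimension at most $n/2^l$. Hence an internal node has $l\le\log_2n$ and $\eta_l\le\bar\eta$. There are fewer than $2n$ internal nodes and at most $2n$ leaves. The bases along the path to a leaf together form an orthonormal basis of $\R^n$. If the leaf $u$ equals or descends from $v$, then \eqref{geometry} gives
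\begin{equation}\label{nested}
\|x_u-x_v\|\le8r_v(1+\bar\eta+\bar\eta^2+\cdots)\le9r_v.
\end{equation}
When $v$ is not the root, this is at most $9\bar\eta s_v$. So the first condition in \eqref{test} always holds.

\paragraph{Correctness.} Suppose that all checks pass, and assume only that the functions are convex. For each leaf with $\mu_u>0$ take $q_u\in\partial F(x_u)$. Lemma~\ref{stencil} and $\|p_u\|\le2$ give
$$
\|q_u-p_u\|\le\frac\eps{2000}\big(31+9\|q_u-p_u\|\big).
$$
Hence $\|q_u-p_u\|\le0.016\eps$ and $\|q_u\|\le3$. For $x\in Q$ we have $\|x-x_0\|\le2$, and therefore
\begin{align*}
F(x)&\ge\sum_u\mu_u\big(F(x_u)+\la q_u,x-x_0\ra+\la q_u,x_0-x_u\ra\big)\\
&\ge0.25\eps-2(0.05+0.016)\eps-27r_0>0.
\end{align*}
So $\hat x$ is an $\eps$-solution.

\paragraph{Probability of success.} Let \eqref{noise} hold with $M\le1$. When \eqref{margin} holds and line 2 succeeds, the root is an $\eta_0$-cell. Thus, with probability at least $1-0.02-8n\kappa=0.9$, inequalities \eqref{margin} hold and (a)--(c) hold at every internal node.

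On this event, let $x_v+s_vw$ be a test point on the path to a leaf $u$. By \eqref{geometry} we have $p_u-p_v\in E_v$, so $\la p_u,w\ra=\la p_v,w\ra$. From (b), \eqref{nested} and the Lipschitz property of $F$,
$$
F(x_v+s_vw)\le F(x_u)+9\bar\eta s_v+s_v\la p_u,w\ra+4\bar\eta s_v.
$$
This is \eqref{test}. Lemma~\ref{stencil} with $\|q\|\le1$ then gives $\|p_u\|\le2$.

By (c), $\|c\|\le\sum_{l\le\log_2n}4\eta_l\le6\bar\eta\le0.003\eps$. In line 6 each minimum is non-positive, because $c$ is a convex combination of the $p_u$. Since $\|p_u-c\|\le3$, induction gives $\|\sum_{i\le k}(p_{u_i}-c)\|^2\le9k$. So the new weighted mean is within $3/\sqrt k\le0.03\eps$ of $c$. Together with \eqref{margin}, this shows that all checks pass.

\paragraph{Number of exact evaluations.} At most $k_*=\min\{2n,k\}$ leaves are used. Their paths contain at most $\min\{2^{l+1},k_*\}$ nodes of depth $l+1$, each with at most $2n/2^l$ test points. Every point is evaluated once, and the number of test points is at most
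$$
\sum_{l\ge0}\min\{2^{l+1},k_*\}\,\frac{2n}{2^l}\le4n\log_2k_*+8n.
$$
The origin, $\hat x$ and the points $x_u$ add at most $6n$.

Returning to the original scale, we obtain the main result.

\begin{theorem}\label{upper}
Let $f,g_1,\dots,g_m$ be convex on $\R^n$, let problem \eqref{problem} be feasible, and let $L\ge\eps/R$.
\begin{enumerate}
\item[(i)] Whatever vectors the subgradient oracle returns, every output of Algorithm~\ref{alg} is an $\eps$-solution.
\item[(ii)] One attempt uses $\operatorname{poly}(m,n,LR/\eps)$ stochastic subgradients and at most
$$
4n\log_2\min\big\{2n,\ \lceil10^4L^2R^2/\eps^2\rceil\big\}+14n
$$
exact evaluations.
\item[(iii)] If \eqref{noise} holds and $L\ge M$, an attempt succeeds with probability at least $0.9$.
\end{enumerate}
In particular, under \eqref{noise}, repeating attempts with $L=M$ gives a sure method that uses $O(n\log\min\{n,K\})$ exact evaluations and $\operatorname{poly}(m,n,K)$ stochastic subgradients in expectation.
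\end{theorem}

\begin{remark}
If $M$ is unknown, use $L=2^{2^i}\eps/R$ in attempt $i=0,1,\dots$. This attempt costs $O(n2^i)$ exact evaluations. The first attempt with $L\ge M$ has $LR/\eps\le K^2$, and the $j$-th attempt after it is reached with probability at most $10^{-j}$. The resulting sure method stops almost surely and uses $O(n\log K)$ exact evaluations in expectation. This is still of order \eqref{main} when $K$ is polynomially bounded in $n$. With probability at least $0.9$ it uses only $\operatorname{poly}(m,n,K)$ stochastic subgradients.
\end{remark}

\begin{corollary}\label{certificate}
Let $f:\R^n\to\R$ be convex, let $Q$ be a nonempty convex compact set, and let $\eps>0$. There are a set $S$ of at most $4n\log_2n+18n$ points and a point $\hat x\in S\cap Q$ such that $\tilde f(\hat x)\le\min_Q\tilde f+\eps$ for every convex $\tilde f:\R^n\to\R$ that equals $f$ on $S$.
\end{corollary}
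\begin{proof}
By \eqref{nested}, Algorithm~\ref{alg} makes exact evaluations only in the ball of radius $2R$. So we may replace $f$ by a Lipschitz convex function that equals it on this ball. Take $g\equiv-1$ and exact subgradients, and let $S$ be the set evaluated in a successful attempt. The same attempt, with the same subgradient answers, passes all checks for $\tilde f$. Apply Theorem~\ref{upper}(i). \qed
\end{proof}

\section{The Lower Bound}\label{lower}
We first recall the facts that are needed. Write $[n]=\{1,\dots,n\}$, and let $\phi$ be a function on the subsets of $[n]$ with $\phi(\emptyset)=0$. For each $y\in\R^n$ fix an ordering of its coordinates from largest to smallest, and let $U_i(y)$ be the set of the first $i$ indices. Let $v^\phi(y)$ be the vector whose coordinate at the $i$-th index is $\phi(U_i(y))-\phi(U_{i-1}(y))$. The Lov\'asz extension $\hat\phi(y)=\la v^\phi(y),y\ra$ is linear in $\phi$. The function $\phi$ is submodular if all its second differences
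$$
\phi(U\cup\{a,a'\})-\phi(U\cup\{a\})-\phi(U\cup\{a'\})+\phi(U),\qquad a\ne a',\quad a,a'\notin U,
$$
are non-positive. In that case $\hat\phi(x)=\max_y\la v^\phi(y),x\ra$ \cite{Lovasz}.

For a compact set $Z$, let $\omega(Z)=\E\max_{z\in Z}\la\gamma,z\ra$, where $\gamma$ is a standard Gaussian vector. Coordinate projections do not increase $\omega$, by Jensen's inequality. By Vaaler's theorem \cite{Vaaler}, the section $Z$ of a cube $[-1,1]^D$ by a linear subspace of dimension $d\ge1$ has $d$-volume at least $2^d$. Urysohn's inequality (see \cite{Pisier}) says that the ball minimizes $\omega$ among convex bodies of a given volume. Hence
\begin{equation}\label{cube}
\omega(Z)\ge\frac d{\sqrt{d+1}}\cdot2\sqrt{\frac d{2\pi e}}\ge\frac d3.
\end{equation}
Finally, an $\ell$-Lipschitz function of $\gamma$ falls below its mean by more than $u$ with probability at most $e^{-u^2/(2\ell^2)}$.

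\begin{lemma}\label{hard}
There is an absolute constant $n_0$ with the following property. For integers $n\ge n_0$ and $4\le k\le n^{1/6}$, there is a convex $1$-Lipschitz function $f_0\ge0$ on $\R^n$ such that, for every nonempty set $S\subset\R^n$ with
$$
|S|\le\frac{n\ln k}{128},
$$
some piecewise linear convex $1$-Lipschitz function equals $f_0$ on $S$ and takes a value below $-10^{-6}k^{-3}$ on the unit ball.
\end{lemma}
\begin{proof}
\emph{Step 1: the function.} Put $b=\lfloor n/(8k)\rfloor$ and $J=8b$, so that $n/(2k)\le J\le n/k$. Let
$$
\phi(U)=\min\Big\{\frac{|U|}J,1\Big\}-\frac{|U|^2}{n^2},\qquad h=\hat\phi,\qquad v_y=v^\phi(y).
$$
The second differences of $\phi$ are at most $-2/n^2$, so $h$ is convex. Since $\phi\ge0$ and $\phi([n])=0$, summation by parts gives $h\ge0$. The coordinate of $v_y$ at the $i$-th index is $J^{-1}\mathbf 1\{i\le J\}-(2i-1)/n^2$. Thus $\|v_y\|\le2J^{-1/2}$, and for every $C\subset[n]$,
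\begin{equation}\label{mass}
\la v_y,\mathbf 1_C\ra\ge\frac{|U_J(y)\cap C|}J-\frac{2|C|}n.
\end{equation}

For $y\in S$ define the symmetric convex compact set
$$
Z_y=\big\{z:\ \|z\|\le J^{-1/2},\ \ |\la z,x\ra|\le h(x)-\la v_y,x\ra\ \ \forall\,x\in S\big\}.
$$
Taking $x=y$ shows that $\la z,y\ra=0$ on $Z_y$. Hence, for any choice of $z_y\in Z_y$, the function
\begin{equation}\label{alternative}
\tilde h(x)=\max_{y\in S}\la v_y+z_y,x\ra
\end{equation}
equals $h$ on $S$ and is $3J^{-1/2}$-Lipschitz. Put $\tau=b/(4n^2)$ and $\omega_0=\tau b/6$. We call $y\in S$ \emph{tight} if $\omega(Z_y)\le\omega_0$. These are the points whose subgradient the values determine well.

\emph{Step 2: tight points require many values.} For each $i=1,\dots,k$, choose a maximal family $\mathcal V_i$ of sets $U_{iJ}(y)$, with $y$ tight, whose pairwise Hamming distances are at least $J$. Sets from different families are also at distance at least $J$, because of their sizes. For each chosen set $V$ let $y_V$ be a tight point that produced it, and let $B_V$ consist of the last $b$ indices of $V$ in the ordering of $y_V$. We claim that
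\begin{equation}\label{rank}
D:=b\sum_{i=1}^k|\mathcal V_i|\le2|S|.
\end{equation}
We may assume $D>|S|$.

Let $\chi:\R\to[0,1]$ be a continuously differentiable, piecewise quadratic function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$ and $|\chi''|\le4$. For $\theta=(\theta_{V,a})_{V,\,a\in B_V}\in[-1,1]^D$ define
$$
\Lambda_\theta(U)=\sum_V\chi\Big(\frac{|U\triangle V|}b\Big)\sum_{a\in B_V\cap U}\theta_{V,a}.
$$
The supports of different terms are at Hamming distance more than $4b$. So at most one term contributes to any first or second difference. In each term, the first factor has first differences at most $2/b$ and second differences at most $4/b^2$ in absolute value. The second factor is additive, is bounded by $b$, and has first differences bounded by $1$. By the product rule, the first differences of $\Lambda_\theta$ are bounded by $3$, and its second differences by $4/b+2\cdot2/b=8/b$. Since $8\tau/b=2/n^2$, both functions $\phi\pm\tau\Lambda_\theta$ are submodular.

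Let $Z$ be the set of $\theta\in[-1,1]^D$ such that $\hat\Lambda_\theta=0$ on $S$. These are $|S|$ homogeneous linear equations, so $\omega(Z)\ge(D-|S|)/3$ by \eqref{cube}.

For $\theta\in Z$ and $y\in S$ put $z=\tau v^{\Lambda_\theta}(y)$. Submodularity gives, for $x\in S$,
$$
\la v_y\pm z,x\ra\le h(x)\pm\tau\hat\Lambda_\theta(x)=h(x).
$$
Also $\|z\|\le3\tau\sqrt n\le J^{-1/2}$. Hence $z\in Z_y$. For $V\setminus B_V\subset U\subset V$, the first factor of the term $V$ equals $1$ and the other terms vanish. So for $y=y_V$ we get $z_a=\tau\theta_{V,a}$ for all $a\in B_V$.

It follows that the projection of $Z$ onto the block of coordinates $V$ has width at most $\omega(Z_{y_V})/\tau\le b/6$. The width of $Z$ is at most the sum of the widths of these $D/b$ projections. Thus $(D-|S|)/3\le D/6$, which is \eqref{rank}.

\emph{Step 3: tight points cover few coordinates.} Let $C_i$ be the union of the sets in $\mathcal V_i$, so that $|C_i|\le iJ|\mathcal V_i|$. If $|C_i|>n/8$ for all $i$, then
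$$
D>\frac{bn}{8J}\sum_{i=1}^k\frac1i>\frac{n\ln k}{64}\ge2|S|,
$$
contrary to \eqref{rank}. So some $C=C_i$ has $|C|\le n/8$. By the maximality of $\mathcal V_i$, every tight $y$ satisfies $|U_{iJ}(y)\setminus V|<J/2$ for some $V\in\mathcal V_i$. Therefore $|U_J(y)\cap C|>J/2$. From \eqref{mass} we obtain
\begin{equation}\label{bias}
\la v_y,\mathbf 1_C\ra\ge\tfrac14\ \text{ for tight }y,\qquad\la v_y,\mathbf 1_C\ra\ge-\tfrac14\ \text{ for all }y\in S.
\end{equation}

\emph{Step 4: a descent direction.} Let $\zeta=\gamma+2\omega_0\mathbf 1_C$ and $X_y=\max_{z\in Z_y}\la v_y+z,\zeta\ra$. The support function of $Z_y$ is even and convex, so shifting $\gamma$ cannot decrease its mean. By \eqref{bias}, whether or not $y$ is tight,
$$
\E X_y\ge\omega(Z_y)+2\omega_0\la v_y,\mathbf 1_C\ra\ge\omega_0/2.
$$
The function $X_y$ is $3J^{-1/2}$-Lipschitz in $\gamma$. Hence $X_y<\omega_0/4$ has probability at most $\exp(-\omega_0^2J/288)$. Here $\omega_0=J^2/(1536n^2)$, so $\omega_0^2J$ is at least an absolute constant times $n/k^5\ge n^{1/6}$.

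For $n\ge n_0$, a union bound gives a vector $\zeta$ with $\|\zeta\|\le3\sqrt n$ and $X_y\ge\omega_0/4$ for all $y\in S$. Taking the maximizers as the $z_y$ in \eqref{alternative}, we get
$$
\frac{\sqrt J}3\,\tilde h\Big(-\frac\zeta{\|\zeta\|}\Big)\le-\frac{\omega_0}{36}\sqrt{\frac Jn}\le-\frac{(2k)^{-5/2}}{55296}<-10^{-6}k^{-3}.
$$
The functions $f_0=\sqrt J\,h/3$ and $\sqrt J\,\tilde h/3$ have the required properties. \qed
\end{proof}

To pass to methods, let $Q$ be the ball of radius $R$, let all $g_j\equiv-1$, and let $f(x)=\frac{MR}2f_0(x/R)$ with
$$
k=\Big\lfloor\min\big\{n^{1/6},\ (K/(2\cdot10^6))^{1/3}\big\}\Big\rfloor.
$$
Fix a finite set $\mathcal N$ of vectors of norm $M$ whose convex hull contains the ball of radius $M/2$ in its interior. Each vector of norm at most $M/2$ is the mean of a distribution that gives positive mass to every element of $\mathcal N$. So every piecewise linear convex $M/2$-Lipschitz objective has an oracle that satisfies \eqref{noise} and whose answers range over exactly $\mathcal N$ at every point.

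Fix the seed of a sure method, and consider any run on $f$ that stops. Let $S$ consist of the evaluated points and the output $\hat x$. If $|S|\le(n\ln k)/128$, Lemma~\ref{hard} gives such an objective $\tilde f$ that equals $f$ on $S$ and satisfies
$$
\tilde f(\hat x)\ge0,\qquad\min_Q\tilde f<-\eps.
$$
With the same seed, the same finite run has positive probability on $\tilde f$, and there its output is not an $\eps$-solution. This contradiction proves the following result.

\begin{theorem}\label{lowerthm}
There are absolute constants $c_0,C_0>0$ such that the following holds when $n\ge C_0$ and $K=MR/\eps\ge C_0$. There is a problem on the Euclidean ball of radius $R$, satisfying \eqref{noise} and without active constraints, on which every sure method makes at least
$$
c_0\,n\ln\min\{n,K\}
$$
exact evaluations in every run that stops. The method may know $M$ and may use any number of stochastic subgradients.
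\end{theorem}

\begin{remark}
Theorems~\ref{upper} and \ref{lowerthm} give \eqref{main}. Lemma~\ref{hard} with $k=\lfloor n^{1/6}\rfloor$ shows that the order $n\log n$ in Corollary~\ref{certificate} is optimal. This is so already for $1$-Lipschitz functions on the unit ball and $\eps=10^{-6}n^{-1/2}$.
\end{remark}

\section{Conclusions}
In this work we determined, up to an absolute constant, how many exact evaluations are needed to stop without error on a non-smooth convex problem with functional constraints and bounded stochastic subgradients. In the Euclidean setting, for large $n$ and $MR/\eps$, the answer is $n\log\min\{n,MR/\eps\}$. The proposed rule trusts neither the noise model nor the Lipschitz constant. The result also shows that proving optimality from function values is cheaper, by a factor of almost $n$, than finding a solution deterministically from values alone.

The optimality concerns exact evaluations only. The number of stochastic subgradients in Algorithm~\ref{alg} is a polynomial of high degree, so we make no claim of practical efficiency. It remains open whether the bound \eqref{main} can be attained with a number of stochastic subgradients close to the usual $O(M^2R^2/\eps^2)$.

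\end{document}
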